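# Does Flatness on Unseen Inputs Imply Generalization under Logistic Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study univariate two-layer ReLU networks of arbitrary width under logistic loss. Qiao and Wang showed that such a network can memorize noisy labels while its training loss is arbitrarily flat. Their network is uncertain only between the training points, where the training Hessian does not look. We ask whether flatness on the whole input distribution implies generalization. The answer is no, but every counterexample is exponentially large, and we determine the exponent exactly. With $n$ samples and true log-odds $f_0$, the least parameter norm of a memorizing network with population sharpness at most $2/\eta$ is
$$\exp\Big((1+o(1))\,(\eta n^2)^{1/3}\;\mathbb E\big[(1+X^2)^{1/6}\,\sigma'(f_0(X))^{2/3}\big]\Big).$$
Well below this threshold, flatness does imply generalization. For population-flat networks with norm at most $e^L$, or with logits at most $L$, the worst generalization gap is of order $(L^3/\eta)^{1/4}n^{-1/2}$, with a matching lower bound once $L\gtrsim\log n$.

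## 1 Introduction

Gradient descent with step size $\eta$ is linearly stable at a minimum only if the top Hessian eigenvalue is at most $2/\eta$ (Wu et al., 2018). Under square loss, this condition prevents univariate two-layer ReLU networks from overfitting (Qiao et al., 2024). Under logistic loss it does not. Qiao and Wang (2025) interpolate arbitrary labels with margin $\gamma$ and sharpness $O(n^2\gamma e^{-\gamma})$, so a logarithmic margin and a polynomial norm already give a flat memorizer. Their positive results apply to the region spanned by the "uncertain" samples, and need a "weak generalization" assumption to ensure that such samples exist.

A continuous function, however, must be uncertain somewhere between two confident predictions of opposite sign. Fresh inputs will land there. Raising the confidence does not obviously help, since it narrows each uncertain interval by the same factor by which it enlarges the squared gradient. This suggests the following question.

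> *Can a network overfit while being flat on inputs that it has never seen?*

The relevant curvature does not depend on the labels, so this also asks whether a flatness check on unlabeled data can certify generalization.

**Our contributions.** All answers are governed by one scale, $M=(\eta n^2)^{1/3}$.

1. Networks that are flat on both the training set and the population can memorize. The least logarithm of the norm is $(1+o(1))UM$ and the least logit size is $(2+o(1))UM$, where $U$ is an explicit average of the uncertainty of the ground truth (Theorem 3.1).
2. If the log-norm or the logit size is at most $L$, with $\log n\lesssim L\le M$, the worst generalization gap is $\Theta((L/M)^{3/4})$ (Theorem 3.3). The worst estimation error of an "optimized" solution is $L/M$ up to logarithms (Theorem 3.4). Both bounds cover the entire input interval and assume nothing about $f_0$.
3. The same upper bounds, with $L=\log n$, hold under ordinary *training* flatness for networks whose slope is at most $n/\log n$ (Corollary 3.5). Neither bounded logits nor weak generalization is assumed.

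**Technical Novelty.** Mulayoff et al. (2021) bound sharpness from below by testing the tangent kernel against a vector and applying AM-GM to each neuron. Qiao and Wang adapt this to the uncertain samples. We keep that step, but our networks can spread their uncertainty over exponentially many scales, and no single confidence threshold captures it. For the exact constant, we use an exponentially decaying test function and match it with a Schur test. For the rates, we cut the interval at dyadic quantiles of the network's own uncertainty. An integration by parts then cancels the confidence from the bound.

### 1.1 Disclaimers and Limitations

Stability of plain gradient descent does not imply population flatness. Section 2 describes how the latter can be checked or enforced. We make no claim about which solution training reaches, and we report no experiments. The inputs are univariate with a positive density. The bounds concern predicted probabilities and classification error, not the unbounded test logistic loss.

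### 1.2 Related Work

**Minima stability.** The closest work is Qiao and Wang (2025), whose model we use. For square loss, Qiao et al. (2024) obtain near-minimax rates on an interior interval. Liang et al. (2025, 2026) treat the full domain and multivariate inputs, and the latter paper splits the domain at a depth quantile of the data. These papers all constrain the training Hessian.

**Flat solutions that overfit.** That confidence flattens the cross-entropy loss was noted by Neyshabur et al. (2017) and Granziol (2020). Wen et al. (2023) and Liang et al. (2026) build flat memorizers from rarely active neurons. Our construction shares the idea of turning large neurons away from most of the curvature, but it must remain flat at its own decision boundaries.

**Curvature away from the samples.** Sabanayagam et al. (2023) observe that top Hessian eigenvectors encode the decision boundary. Morosini et al. (2026) bound the population Gauss–Newton eigenvalue from above by a margin functional. We know of no earlier result that determines when this eigenvalue forces generalization.

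**Analytic tools.** Exponential test functions are classical in weighted Hardy inequalities and in Agmon's decay estimates. Our adaptive partitions follow Birman and Solomyak (1967), and the likelihood argument in Appendix E is the bracketing method of Wong and Shen (1995).

## 2 Problem Setup

Constants $c,C>0$ may change from line to line. They depend only on the input density and, in the proof of Theorem 3.1, on the quantities fixed in its statement.

**Two-layer ReLU network.** With $\phi(t)=\max(t,0)$ and any finite width, let
$$f(x)=f_\theta(x)=b_0+\sum_j a_j\phi(w_jx+b_j),\qquad x\in[-1,1].$$
A neuron with $w_j\ne0$ has its knot at $\tau_j=-b_j/w_j$. It faces right if $w_j>0$ and left otherwise. Where it is active,
$$\nabla_{(w_j,b_j)}f=a_j(x,1),\qquad \partial_{a_j}f=|w_j|\,|x-\tau_j|. \tag{1}$$
Also $|f'|\le\|\theta\|^2$ and $\|\nabla_\theta f\|^2\le1+2\|\theta\|^2$, where $\|\cdot\|$ is the Euclidean norm.

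Write $\sigma$ for the sigmoid, $\Gamma=\sigma'$ for the uncertainty function, and $p=\sigma(f)$ for the predicted probability. Note that $e^{-|t|}/4\le\Gamma(t)\le e^{-|t|}$.

**Data generation.** The $n$ samples are i.i.d. The inputs have a continuous positive density $\rho$ on $[-1,1]$. The labels are $\pm1$, with $\mathbb P(y=1\mid x)=\sigma(f_0(x))$. The training loss is $\mathcal L(f)=\frac1n\sum_i\log(1+e^{-y_if(x_i)})$.

**Population flatness.** When $x$ is not a knot, the Hessian of the loss at $(x,y)$ is
$$\Gamma(f(x))\,\nabla_\theta f\,\nabla_\theta f^\top-y\,\sigma(-yf(x))\,\nabla^2_\theta f,\qquad\text{with }\ \|\nabla_\theta^2f\|_{\rm op}\le\sqrt2. \tag{2}$$
Define the *uncertainty measure* $\nu$ and the *population sharpness* $S$ by
$$d\nu=\Gamma(f(x))\rho(x)\,dx,\qquad S(\theta)=\lambda_{\max}\Big(\int\nabla_\theta f\,\nabla_\theta f^\top d\nu\Big).$$
The matrix is the Fisher information, or population Gauss–Newton matrix. By Cauchy–Schwarz, every $g\in L^2(\nu)$ satisfies
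$$\Big\|\int g\,\nabla_\theta f\,d\nu\Big\|^2\le S(\theta)\int g^2\,d\nu. \tag{3}$$

We call $\theta$ *population-flat* if $S(\theta)\le2/\eta$, and set
$$M=(\eta n^2)^{1/3},\qquad \mathcal G(\eta,L)=\big\{\theta:\ S(\theta)\le 2/\eta,\ \ \min(\|f_\theta\|_\infty,\log\|\theta\|)\le L\big\}.$$

**Where population flatness comes from.** By (2), $S$ is within $\sqrt2$ of the top Hessian eigenvalue on an infinitely large held-out set, and computing it requires no labels.

It can also be enforced by augmentation. Suppose the objective puts weight $\omega$ on augmented inputs of density at least $c\rho$, with arbitrary labels. If its averaged Hessian has top eigenvalue at most $2/\eta$, then (2) gives $S\le(2/\eta+\sqrt2)/(c\omega)$.

## 3 Main Results

Section 3.1 gives the negative answer and its exact cost. Section 3.2 describes the implicit bias of population flatness, and Section 3.3 derives the rates. Section 3.4 returns to the training Hessian.

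### 3.1 Population Flatness Permits Memorization, at an Exponential Cost

Define the *total uncertainty* of the ground truth as
$$U=\mathbb E_{X\sim\rho}\big[(1+X^2)^{1/6}\,\Gamma(f_0(X))^{2/3}\big].$$

**Theorem 3.1.** *Let $f_0$ be continuous, and let $\eta=\eta_n$ be bounded with $M/\log n\to\infty$. Fix $\varepsilon>0$ and any sequence $\gamma_n\to\infty$. With probability tending to one, both of the following hold.*

*(a) Every network with $S(\theta)\le2/\eta$ and $\min_iy_if(x_i)\ge\gamma_n$ satisfies*
$$\|\theta\|\ge e^{(1-\varepsilon)UM}\qquad\text{and}\qquad\|f\|_\infty\ge(2-\varepsilon)UM.$$

*(b) Some network with at most $2n$ neurons satisfies $S(\theta)\le2/\eta$, $\|\nabla^2\mathcal L(\theta)\|_{\rm op}\le C/n$, and $y_if(x_i)=\|f\|_\infty\ge\log n$ for all $i$, together with*
$$\|\theta\|\le e^{(1+\varepsilon)UM}\qquad\text{and}\qquad\|f\|_\infty\le(2+\varepsilon)UM.$$

The proof is in Appendix B. Since $\eta$ may be any constant, the network in (b) can be as flat as we wish. Its sign is the nearest-neighbor rule. So its training error is zero, while its expected test error tends to $2\,\mathbb E\,\Gamma(f_0(X))>0$ (Cover and Hart, 1967).

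For uniform inputs and pure noise, $U\approx0.415$. When $\eta\to0$, the same constants hold for the full held-out Hessian, by (2).

**Intuition for the exponent.** A sign change of slope $s$ carries uncertainty of order $1/s$ and needs neurons with $|aw|\approx s$. Uniform rescaling therefore gains nothing. Suppose instead that the slopes grow at exponential rate $\beta$ away from a center and that all neurons face outward. Then only the roughly $n/\beta$ sign changes within distance $1/\beta$ of each other interact, and the sharpness is of order $(n/\beta)^2/\beta$. This equals $1/\eta$ when $\beta=M$.

### 3.2 Implicit Bias of Population Flatness in the Function Space

For each $i\ge1$, cut $[-1,1]$ where the left tail of $\nu$ has mass $2^{-i}\nu([-1,1])$, and do the same for the right tail. Call the intervals between consecutive cuts *blocks*. For a block $I$, let $I^D$ be the set of its points at distance at least $D$ from both ends. We write $\mathrm{TV}$ for total variation.

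**Theorem 3.2.** *If $S(\theta)\le2/\eta$, then for every block $I$ and every $D>0$,*
$$\mathrm{TV}(f';I^D)\le\frac{2}{\eta D\,\nu(I)},\qquad\qquad \mathrm{TV}(p;I^D)\le1+\frac{C}{\sqrt{\eta D}}.$$

The proof is in Appendix C. Like the bound of Qiao and Wang, the first inequality weakens as the network becomes confident. The second does not involve the confidence at all. Confidence can only increase the number of blocks that matter, and that number is logarithmic in the norm.

### 3.3 Generalization below the Threshold

Let $\varphi(p,y)\in[0,1]$ be any loss that is $1$-Lipschitz in $p$, and define
$$\mathrm{Gap}(\theta)=\Big|\mathbb E\,\varphi(p(X),Y)-\frac1n\sum_i\varphi(p(x_i),y_i)\Big|.$$

**Theorem 3.3.** *Let $\eta\le1\le L$, and let $f_0$ be arbitrary. With probability at least $1-\delta$,*
$$\sup_{\theta\in\mathcal G(\eta,L)}\mathrm{Gap}(\theta)\le C\Big(\frac LM\Big)^{3/4}+\sqrt{\frac{\log(2/\delta)}{2n}}.$$
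*Conversely, let $f_0=0$, $\varphi(p,y)=|p-\mathbf 1\{y=1\}|$ and $C\log n\le L\le M$. For large $n$, the expected supremum is at least $c(L/M)^{3/4}$.*

The proof is in Appendix D. With a ramp loss, the theorem bounds the test error by the fraction of samples with margin below $1$, plus a constant times the displayed bound.

For networks of polynomial norm we may take $L=O(\log n)$. Such a network can have a constant gap only if its population sharpness is $\Omega(n^2/\log^3n)$, however flat its training loss is. Likewise, at a fixed step size, an augmentation weight $\omega\gg n^{-2}\log^3n$ makes flatness imply generalization for these networks.

Following Qiao and Wang, call $f$ *optimized* if $\mathcal L(f)\le\mathcal L(f_0)$. We measure its error on the design by the squared Hellinger distance
$$\mathrm{Err}(f)=\frac1n\sum_{i}\sum_{y=\pm1}\Big(\sqrt{\sigma(yf(x_i))}-\sqrt{\sigma(yf_0(x_i))}\Big)^2.$$
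When $f$ and $f_0$ are bounded, this is equivalent to their excess risk.

**Theorem 3.4.** *Let $\eta\le1$ and $L\ge\log n$, and let $f_0$ be arbitrary. With probability at least $1-C/n$, every optimized $\theta\in\mathcal G(\eta,L)$ satisfies*
$$\mathrm{Err}(f_\theta)\le C\,\frac{L}{M}\log^2n.$$
*Conversely, let $f_0=0$ and $C\log n\le L\le M$. With probability tending to one, some optimized $\theta\in\mathcal G(\eta,L)$ has $\mathrm{Err}(f_\theta)\ge cL/M$.*

The proof is in Appendix E. For fixed $\eta$ and polynomial norm, the rate is $\widetilde\Theta(n^{-2/3})$.

### 3.4 Back to the Training Hessian

If the network is not too steep, the training points already see its uncertainty.

**Corollary 3.5.** *Let $\eta\le1$. Consider all networks at which $\mathcal L$ is twice differentiable, with $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le2/\eta$ and $\|f'\|_\infty\le n/\log n$. The upper bounds of Theorems 3.3 and 3.4 hold uniformly over these networks with $L=\log n$, with the failure probability increased by $1/n$.*

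The proof is in Appendix F. For comparison, Qiao and Wang prove an excess risk of $\widetilde O(n^{-2/5})$ on a subinterval, assuming bounded logits, weak generalization and a ground truth of first-order bounded variation. Corollary 3.5 replaces these three assumptions by a slope bound, and gives Hellinger error $\widetilde O(n^{-2/3})$ on the whole interval. The slope bound is within a factor $\log^2n$ of their equispaced counterexample, which becomes flat at slope $O(n\log n)$.

## 4 Conclusion

Measuring flatness on unseen inputs does not rule out falsely certain networks. It raises their norm from polynomial to $\exp((1+o(1))U(\eta n^2)^{1/3})$, and well below that size it certifies generalization at the rates above. We leave open how the threshold changes with depth and input dimension.

## A Technical Lemmas

Let $q(x)=\sqrt{1+x^2}$. Given a positive rate function $\beta$, write $E(x,x')=\exp(-|\int_x^{x'}\beta|)$.

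### A.1 Distribution of the Label Changes

In this subsection $f_0$ is continuous, $\eta$ is bounded and $M\to\infty$. Let $G_1,\dots,G_m$ be the intervals between adjacent inputs with different labels, ordered from left to right, and let $z_k$ be their midpoints. For a fixed $\alpha>0$, set
$$r=2n\rho\,\Gamma(f_0),\qquad u=\rho\,q^{1/3}\,\Gamma(f_0)^{2/3},\qquad\beta=2\alpha Mu,$$
$$h=\frac2{\lceil M\log n\rceil},\qquad\zeta=M^{-1/2}.$$
Then $\int_{-1}^1u=U$, and at every point
$$\frac{2\rho\,q\,r^2}{\beta^3}=\frac1{\alpha^3\eta}. \tag{4}$$

**Lemma A.1.** *With probability tending to one, the following hold, with all $o(1)$ terms uniform in position.*

1. *Adjacent inputs are between $n^{-3}$ and $\log^2n/n=o(h)$ apart.*
2. *Each cell of the grid of mesh $h$ contains $(1+o(1))\,h\,r(x)$ of the $z_k$, where $x$ is any point of the cell.*
3. *For a fixed positive continuous $\chi$, for $i\in\{0,1\}$, either choice of sign, and all $\tau\in[-1,1]$,*
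$$\sum_{k:\ \pm(z_k-\tau)\ge0}\chi(z_k)\,|z_k-\tau|^i\,E(z_k,\tau)\le(1+o(1))\frac{\chi(\tau)\,r(\tau)}{\beta(\tau)^{i+1}}. \tag{5}$$
*If $|\tau|\le1-\zeta$, the terms with $h\le|z_k-\tau|\le\zeta$ already sum to $1-o(1)$ times the right side.*

*Proof.* Some two inputs are closer than $n^{-3}$ with probability $O(1/n)$. Some interval of length $\log^2n/n$ is empty with probability at most $Cne^{-c\log^2n}$. Since $nh\ge cn^{1/3}/\log n$, this proves item 1.

By Chernoff's bound, every cell contains $(1+o(1))nh\rho(x)$ inputs. Given the inputs, an adjacent pair in the cell has different labels with probability $2\Gamma(f_0(x))+o(1)$. These events are independent among the odd-numbered pairs, and also among the even-numbered pairs. Hoeffding's inequality and a union bound over at most $n$ cells give item 2. Pairs that straddle the cell boundary change the count by at most two.

For item 3, note that $\chi$, $r$ and $\beta$ are constant up to a factor $1+o(1)$ within distance $\zeta$ of $\tau$. Group the terms in that range by cell, and substitute $t=\beta(\tau)|z_k-\tau|$. By item 2 we obtain $\chi r\beta^{-i-1}$ times a Riemann sum of $t^ie^{-(1+o(1))t}$, with mesh $\beta h\to0$.

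This sum is at most $\int_0^\infty t^ie^{-t}dt+o(1)=1+o(1)$. If $|\tau|\le1-\zeta$, it covers the whole range $\beta h\le t\le\beta\zeta$, whose contribution tends to $1$ because $\beta\zeta\to\infty$. The terms beyond distance $\zeta$ total at most $Cn\int_{\zeta/2}^\infty t^ie^{-cMt}dt=o(nM^{-i-1})$. ∎

### A.2 A Staircase Network

In this subsection the points $z_1<\dots<z_m$ in $[-1,1]$ are arbitrary, except that $m\le n$ and they are at least $n^{-3}$ apart. Take any center $x_*\in[-1,1]$ and any continuous $\beta:[-1,1]\to[1,n]$. Subscripts denote values at the $z_k$, as in $q_k=q(z_k)$ and $E_{kl}=E(z_k,z_l)$. Put
$$\Phi_k=\Big|\int_{x_*}^{z_k}\beta\Big|,\qquad H=\max_k\Phi_k,\qquad\gamma=2H+9\log n,\qquad d_{kl}=|z_k-z_l|+2n^{-4},$$
where an empty maximum is $0$. Write $k\preceq l$ if $x_*\le z_k\le z_l$ or $z_l\le z_k<x_*$.

**Lemma A.2.** *For large $n$ there is a network with $2m$ neurons that changes sign exactly at the $z_k$, starting from either sign. At distance more than $n^{-4}$ from all the $z_k$, it has no knots and $|f|=\|f\|_\infty=\gamma$. Moreover $\|\theta\|\le Cn^4e^H$, and*
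$$S(\theta)\le\frac Cn+(2+o(1))\max_l\sum_{k\preceq l}E_{kl}\sum_{l'\succeq k}\rho_{l'}E_{kl'}\Big[\frac{q_lq_{l'}}{q_k\beta_k}+q_k\beta_k\,d_{kl}\,d_{kl'}\Big]. \tag{6}$$

*Proof.* Let $s_k=n^6e^{2\Phi_k}$. Let $f$ pass linearly between $-\gamma$ and $\gamma$ on each ramp $T_k=[z_k-\gamma/s_k,\,z_k+\gamma/s_k]$, and be constant between ramps. Since $H\le2n$, we have $\gamma/s_k\le n^{-4}$, so the ramps are disjoint.

Realize ramp $k$ by two neurons with knots at its ends. They face right if $z_k\ge x_*$ and left otherwise, and have
$$a^2=\frac{s_k}{q_k\beta_k},\qquad w^2=s_kq_k\beta_k.$$
The output bias is $\pm\gamma$. Then $\|\theta\|^2\le Cn^8e^{2H}$. Off the ramps,
$$\Gamma(f)\,\|\nabla_\theta f\|^2\le e^{-\gamma}(1+2\|\theta\|^2)\le C/n, \tag{7}$$
so that region adds at most $C/n$ to $S$.

The top eigenvalue of the remaining matrix is the norm of the integral operator on $L^2(\bigcup_k T_k,\nu)$ with kernel $\kappa(x,x')=\langle\nabla_\theta f(x),\nabla_\theta f(x')\rangle\ge0$. The neurons of ramp $k$ are active on $T_l$ only if $k\preceq l$. Using (1) and $1+xx'\le q(x)q(x')$, for $x\in T_l$ and $x'\in T_{l'}$ we get
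$$\kappa(x,x')\le1+(2+o(1))\sum_{k\preceq l,\ k\preceq l'}s_k\Big[\frac{q_lq_{l'}}{q_k\beta_k}+q_k\beta_k\,d_{kl}\,d_{kl'}\Big].$$
Also $\nu(T_{l'})\le(1+o(1))\rho_{l'}/s_{l'}$, because $\int_{\mathbb R}\Gamma=1$.

By Schur's test, the operator norm is at most $\sup_x g(x)^{-1}\int\kappa(x,x')g(x')\,d\nu(x')$ for any $g>0$. Take $g=e^{\Phi_l}$ on $T_l$. The constant term of $\kappa$ contributes $O(n^{-5})$. The other terms give (6), because
$$\frac{s_k\,e^{\Phi_{l'}}}{s_{l'}\,e^{\Phi_l}}=E_{kl}E_{kl'}\qquad\text{whenever }k\preceq l\text{ and }k\preceq l'. \qquad ∎$$

## B Proof of Theorem 3.1

We use the notation of Appendix A.1 and work on the event of Lemma A.1. Choose $x_*$ with $\int_{-1}^{x_*}u=U/2$. Then $\beta$ integrates to $\alpha UM$ on each side of $x_*$.

### B.1 The Construction

Fix $\alpha>1$ and apply Lemma A.2 to the label changes. By (5), and since $n^{-4}\beta\to0$, the inner sum in (6) is at most
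$$(1+o(1))\,\rho_kr_k\Big[\frac{q_l}{\beta_k^2}+\frac{q_k\,d_{kl}}{\beta_k}\Big].$$
The functions $\rho r/\beta^2$ and $\rho qr/\beta$ are scalar multiples of fixed positive continuous functions, so (5) applies again. It bounds the outer sum by $(2+o(1))\rho_lq_lr_l^2/\beta_l^3$. By (4),
$$S(\theta)\le\frac Cn+\frac{2+o(1)}{\alpha^3\eta}, \tag{8}$$
which is below $2/\eta$ for large $n$. For later use, note that (8) holds for any center and any subset of the $z_k$.

Every input is at least $n^{-3}/2$ away from every $z_k$. So $\mathcal L$ is twice differentiable at $\theta$, and with the correct starting sign, $y_if(x_i)=\gamma$ for all $i$. By (2) and (7), $\|\nabla^2\mathcal L\|_{\rm op}\le C/n$.

Finally, $H\le\alpha UM$ and $\log n=o(M)$. Taking $\alpha$ close to $1$ proves (b).

### B.2 The Lower Bound

Fix $\alpha<1$ and a network as in (a). None of the $o(1)$ terms below depends on the network.

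**Step 1: each label change needs uncertainty or slope.** Let $\nu_k=\nu(G_k)>0$, and let $\epsilon_k$ be the label at the right end of $G_k$. Let $s_k$ be the largest value of $\epsilon_kf'$ in the interior of $G_k$, attained at a point $t_k$ that is not a knot. The margin condition gives
$$\tanh(\gamma_n/2)\le\int_{G_k}\Gamma(f)\,\epsilon_kf'\,dx\le s_k\int_{G_k}\Gamma(f)\,dx.$$
The signs $\epsilon_k$ alternate, and a neuron changes the slope by $|a_jw_j|$ in absolute value. Therefore
$$s_k\ge(1-o(1))\frac{\rho(z_k)}{\nu_k},\qquad\qquad\sum_{j:\ t_k<\tau_j<t_{k+1}}|a_jw_j|\ge s_k+s_{k+1}. \tag{9}$$

**Step 2: the test function.** Put $\psi(x)=E(x,x_*)$. Let $g=\psi(z_k)/\nu_k$ on $G_k$, and $g=0$ elsewhere. Define
$$\mathbf v=\int g\,\nabla_\theta f\,d\nu,\qquad\Sigma=\int g^2\,d\nu=\sum_k\frac{\psi(z_k)^2}{\nu_k}.$$
By (3), $\|\mathbf v\|^2\le2\Sigma/\eta$.

**Step 3: one neuron.** Consider a neuron whose knot $\tau$ satisfies $|\tau|\le1-\zeta$, facing either way. We examine the $a_j$ coordinate of $\mathbf v$, and the projection of its $(w_j,b_j)$ coordinates on the unit vector $(\tau,1)/q(\tau)$. By (1), their absolute values are
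$$|w_j|\int_{\rm active}g\,|x-\tau|\,d\nu\qquad\text{and}\qquad|a_j|\int_{\rm active}g\,\frac{1+x\tau}{q(\tau)}\,d\nu.$$

Both integrands are nonnegative, so we may keep only those $G_k$ on the active side with $h\le|z_k-\tau|\le\zeta$. On these, $|x-\tau|=(1+o(1))|z_k-\tau|$ and $1+x\tau=(1+o(1))q(\tau)^2$. Moreover $\int_{G_k}g\,d\nu=\psi(z_k)\ge\psi(\tau)E(z_k,\tau)$. By the last claim of Lemma A.1, the two quantities are at least
$$(1-o(1))\,|w_j|\,\frac{\psi r}{\beta^2}\qquad\text{and}\qquad(1-o(1))\,|a_j|\,\frac{\psi qr}{\beta},$$
with all functions evaluated at $\tau$. By AM-GM and (4), this neuron contributes to $\|\mathbf v\|^2$ at least
$$(1-o(1))\,\frac{|a_jw_j|}{\alpha^3\eta}\cdot\frac{\psi(\tau)^2}{\rho(\tau)}. \tag{10}$$

**Step 4: summing over neurons.** Call $k$ *inner* if $|z_k|\le1-2\zeta$. Every grid cell contains a label change, so for inner $k$ the interval $(t_{k-1},t_{k+1})$ lies within $3h\le\zeta$ of $z_k$. Since $Mh\to0$, the function $\psi^2/\rho$ is constant on it up to a factor $1+o(1)$.

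Sum (10) over the disjoint intervals $(t_k,t_{k+1})$ for which $k$ or $k+1$ is inner, and apply (9). Each inner $s_k$ appears twice, so
$$\frac2\eta\,\Sigma\ \ge\ \|\mathbf v\|^2\ \ge\ (1-o(1))\,\frac2{\alpha^3\eta}\sum_{k\ \rm inner}\frac{\psi(z_k)^2}{\nu_k}.$$
The inner terms therefore carry at most a fraction $\alpha^3+o(1)$ of $\Sigma$.

**Step 5: conclusion.** The $z_k$ nearest to $x_*$ has $\psi(z_k)=1-o(1)$ and $\nu_k\le1/4$, so $\Sigma\ge1$. Hence some $k$ that is not inner has $\psi(z_k)^2/\nu_k\ge c/n$. This $z_k$ is within $2\zeta$ of $\pm1$, so $\psi(z_k)=e^{-(1-o(1))\alpha UM}$. Since $\log n=o(M)$,
$$1/\nu_k\ge e^{(2-o(1))\alpha UM}.$$
By (9), $1/\nu_k\le Cs_k\le C\|\theta\|^2$. Since $|G_k|\ge n^{-3}$, also $1/\nu_k\le Cn^3e^{\|f\|_\infty}$. Taking $\alpha$ close to $1$ proves (a). ∎

## C Proof of Theorem 3.2

Let $I=[x_-,x_+]$. By construction, both $[-1,x_-]$ and $[x_+,1]$ have $\nu$-mass at least $\nu(I)$.

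Apply (3) with $g$ the indicator of $[x_+,1]$, and let $\mu=\nu([x_+,1])$. By (1), a right-facing neuron with its knot in $I^D$ contributes at least
$$a_j^2\mu^2+w_j^2D^2\mu^2\ge2D\mu^2|a_jw_j|$$
to the left side of (3). These neurons therefore satisfy $\sum|a_jw_j|\le1/(\eta D\mu)\le1/(\eta D\nu(I))$. Left-facing neurons are handled symmetrically. This proves the first inequality.

For the second, let $V=\mathrm{TV}(f';I^D)$. If $f$ is monotone on $I^D$, then $\mathrm{TV}(p;I^D)\le1$. Otherwise $f'$ takes both signs there, so $|f'|\le V$. Integration by parts gives
$$\int_{I^D}\Gamma(f)\,f'^2\,dx=\Big[(p-\tfrac12)f'\Big]_{\partial I^D}-\int_{I^D}(p-\tfrac12)\,df'\le\tfrac32V.$$
By Cauchy–Schwarz and the first inequality,
$$\mathrm{TV}(p;I^D)^2\le\int_{I^D}\Gamma(f)\,dx\int_{I^D}\Gamma(f)f'^2\,dx\le C\,\nu(I)\,V\le\frac C{\eta D}. \qquad ∎$$

**The two end intervals.** The cuts with $i\le K$ produce $2K-2$ blocks and two end intervals, each end interval having $\nu$-mass at most $2^{-K}$. For $\theta\in\mathcal G(\eta,L)$, either $|f'|\le e^{2L}$ or $\Gamma(f)\ge e^{-L}/4$ throughout. So each end interval $J$ satisfies
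$$\mathrm{TV}(p;J)\le Ce^{2L}2^{-K}\qquad\text{or}\qquad|J|\le Ce^{2L}2^{-K}. \tag{11}$$

## D Proof of Theorem 3.3

Let $R=(L^3/\eta)^{1/2}\ge1$, so that $(L/M)^{3/4}=\sqrt{R/n}$. The upper bound is trivial for $R>n$, so assume $R\le n$.

### D.1 Average Oscillation

Divide $[-1,1]$ into $N\ge R$ equal cells. We claim that every $\theta\in\mathcal G(\eta,L)$ satisfies
$$\frac1N\sum_{\text{cells }J}\big(\sup_Jp-\inf_Jp\big)\le C\,(R/N)^{3/5}. \tag{12}$$

Take $D=(\eta N^2)^{-1/3}\le1$ and $K=\lceil3L+\log_2(1/D)\rceil$. Then $(\eta D)^{-1/2}=ND\ge1$. The sum of oscillations has three parts.

- At most $CKND$ cells come within $D$ of a cut, and each contributes at most $1$.
- The cells inside one $I^D$ contribute at most $CND$ in total, by Theorem 3.2.
- The cells inside the end intervals contribute at most $CND$, by (11).

So the left side of (12) is at most $CKD$. With $t=LD=(R/N)^{2/3}\le1$, we have $KD\le Ct\log(e/t)\le Ct^{9/10}$. This proves (12).

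### D.2 The Upper Bound

Let $N_j=2^j\lceil R\rceil$, and let $j_*$ be the first index with $N_{j_*}\ge n$, so that $N_{j_*}\le2n$. Let $p_j$ equal the infimum of $p$ on each of the $N_j$ cells. Then
$$p=p_0+\sum_{j=1}^{j_*}(p_j-p_{j-1})+(p-p_{j_*}).$$

Let $\xi_i$ be independent random signs. For a cell $J$ in a partition into $N\le2n$ cells, put $Z_J=\sum_i\xi_i\mathbf 1\{x_i\in J\}$. Rosenthal's inequality gives $\mathbb E|Z_J|^{12}\le C(n/N)^6$. Consider step functions whose values $d_J\in[0,1]$ have average at most $\omega$. By Hölder's inequality,
$$\mathbb E\sup_d\frac1n\Big|\sum_Jd_JZ_J\Big|\le\frac{(N\omega)^{11/12}}n\Big(\sum_J\mathbb E|Z_J|^{12}\Big)^{1/12}\le C\omega^{11/12}\sqrt{N/n}.$$

This applies to $p_0$ with $\omega=1$. By (12), it applies to $p_j-p_{j-1}$ with $\omega=C2^{-3j/5}$. These terms total at most $C\sqrt{R/n}\sum_j2^{-j/20}\le C\sqrt{R/n}$.

The remainder $p-p_{j_*}$ is bounded on each cell by the oscillation of $p$. Apply the same Hölder bound with the cell counts in place of $Z_J$. Their twelfth moments are bounded, so the remainder contributes at most $C(R/n)^{11/20}$.

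Thus the continuous functions $p:[-1,1]\to[0,1]$ that satisfy (12) for $R\le N\le2n$ have Rademacher complexity at most $C\sqrt{R/n}$. Symmetrization, contraction and McDiarmid's inequality, applied to $\varphi$ and to $-\varphi$, give the upper bound.

### D.3 The Lower Bound

Use $N=\lfloor c_0R\rfloor$ equal cells, for a small constant $c_0$. Since $R\ge L^{3/2}$, we have $L\le N\le n$ for large $n$. Give each cell the sign of $Z_J=\sum_{x_i\in J}y_i$, breaking ties arbitrarily.

Apply Lemma A.2 to the grid points where this sign changes, with $x_*=0$ and $\beta=L/4$. Then $\gamma\le L$ and $\|\theta\|\le e^L$. Geometric series give $\sum_kd_{kl}^{\,i}E_{kl}\le CN/L^{i+1}$ for $i\in\{0,1\}$. By (6),
$$S\le C/n+CN^2/L^3\le2/\eta$$
for small $c_0$.

The population risk equals $1/2$, and the expected fraction of inputs on the ramps is $O(n^{-3})$. Hence
$$\mathbb E\,\mathrm{Gap}\ge\frac1{2n}\sum_J\mathbb E|Z_J|-O(n^{-3}).$$
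Finally, $\mathbb E|Z_J|\ge(\mathbb EZ_J^2)^{3/2}(\mathbb EZ_J^4)^{-1/2}\ge c\sqrt{n/N}$. The expected gap is therefore at least $c\sqrt{R/n}$. ∎

## E Proof of Theorem 3.4

### E.1 Approximation by Logistic Pieces

**Lemma E.1.** *Suppose that on a closed interval $\int\Gamma(f)\,dx\le\mu$, and the slopes of $f$ in its interior differ by at most $v$. Then some affine $\tilde f$ satisfies $|\sigma(f)-\sigma(\tilde f)|\le v\mu$ on the interval.*

*Proof.* Let $s$ be the slope of largest absolute value. If $|s|\le v$, then $p$ varies by at most $v\mu$, and a constant suffices.

Otherwise $f$ is monotone. Let $x_0$ minimize $|f|$, and set $\tilde f(x)=f(x_0)+s(x-x_0)$. Then $\tilde f$ has the sign of $f$ and $|\tilde f|\ge|f|$. Also $\Gamma(f)$ decreases away from $x_0$. Hence
$$|\sigma(\tilde f(x))-\sigma(f(x))|\le v\,|x-x_0|\,\Gamma(f(x))\le v\mu. \qquad ∎$$

### E.2 The Upper Bound

We may assume $L\le M$. With probability at least $1-C/n$, every interval of length $t\ge1/M\ge n^{-2/3}$ contains at most $Cnt$ inputs. Condition on such inputs, and let $\theta\in\mathcal G(\eta,L)$.

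**Partition.** Use the cuts with $i\le K=\lceil5L\rceil$, and let $Q=\lceil n/M\rceil$. Take a block $I$ and a scale $D\in\{1/M,2/M,4/M,\dots\}$ with $D\le1$. The points of $I$ whose distance from the nearer end lies in $[D,2D]$ form at most two intervals of length at most $D$.

Split each such interval into at most $2Q$ pieces, at the $Q$-quantiles of $\Gamma(f)\,dx$ and of $|df'|$. By Theorem 3.2, Lemma E.1 applies on every piece with $\mu=C\nu(I)/Q$ and $v=2/(\eta D\nu(I)Q)$. The resulting tolerance is $C/(\eta DQ^2)\le C/(DM)$. Summed over the inputs in the interval, it is at most $Cn/M$.

Within $1/M$ of a cut, use a constant with tolerance $1$. By (11), an end interval either admits a constant with tolerance $C/n$, or has length at most $C/n$, in which case use tolerance $1$. Each of these regions also costs at most $Cn/M$.

Altogether, with $P=CLn\log n/M$, there are at most $P$ pieces, and the tolerances at the inputs sum to at most $P$.

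**Counting.** Cap the tolerances at $1$ and round them up to multiples of $1/n$, obtaining $\varepsilon_i$. Round the approximating probabilities down to multiples of $1/n$, obtaining $\tilde p_i$. On one piece, the $\tilde p_i$ are determined by the position of the two affine coefficients in an arrangement of at most $n^2$ lines. So the vectors
$$\bar\pi_i(1)=\tilde p_i+\varepsilon_i+1/n,\qquad\bar\pi_i(-1)=1-\tilde p_i+\varepsilon_i$$
range over a family of size at most $n^{CP}$ that does not depend on the labels.

Write $\pi_i(y)=\sigma(yf(x_i))$ and $\pi^0_i(y)=\sigma(yf_0(x_i))$. Then $\bar\pi\ge\pi$ and $\sum_{i,y}\bar\pi_i(y)\le n+CP$. In particular, $\|\sqrt{\bar\pi}-\sqrt\pi\|^2\le CP$.

**Likelihood.** For a fixed $\bar\pi$ in the family, Markov's inequality gives
$$\mathbb P\Big(\prod_i\bar\pi_i(y_i)\ge\prod_i\pi_i^0(y_i)\Big)\le\prod_i\sum_y\sqrt{\bar\pi_i(y)\pi_i^0(y)}\le\exp\Big(CP-\tfrac12\big\|\sqrt{\bar\pi}-\sqrt{\pi^0}\big\|^2\Big).$$
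By a union bound, with probability at least $1-1/n$, this event occurs only for vectors with $\|\sqrt{\bar\pi}-\sqrt{\pi^0}\|^2\le CP\log n$. It does occur for the vector attached to any optimized network, because $\bar\pi\ge\pi$. The triangle inequality now gives $\mathrm{Err}(f)\le CP\log n/n$, as claimed.

### E.3 The Lower Bound

Use the construction of Appendix B.1 with $\alpha=2$ and $x_*=1-c_0L/M$, keeping only the label changes $z_k\ge x_*$. For small $c_0$ we have $H\le L/4$, so $\gamma\le L$.

Let $z$ be the first label change kept. Move the left knot of its ramp to $z$, and set the output bias to $0$. The network is now zero to the left of $z$ and unchanged to its right.

The estimates of Lemma A.2 still hold to the right of $z$. To the left, only the output bias has a nonzero gradient, which adds at most $1/4$ to $S$. By (8), $S\le2/\eta$ for large $n$.

Every sample has loss at most $\log2$, so the network is optimized. By Lemma A.1, at least $cnL/M$ inputs lie to the right of $z$. At each of them $|f|=\gamma$ while $f_0=0$. Hence $\mathrm{Err}(f)\ge cL/M$. ∎

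## F Proof of Corollary 3.5

Take a grid of mesh $h'\asymp\log n/n$, with a large enough constant. With probability at least $1-1/n$, every cell contains at least half its expected number of inputs.

Since $|(\log\Gamma)'|\le1$ and $|f'|\le n/\log n$, the function $\Gamma(f)$ varies by a bounded factor on each cell. So the measure $\hat\nu=\frac1n\sum_i\Gamma(f(x_i))\delta_{x_i}$ satisfies
$$\hat\nu([x-h',1])\ge c\,\nu([x,1])\qquad\text{for all }x,$$
and similarly for left tails. By (2), inequality (3) holds with $\hat\nu$ in place of $\nu$, and with $2/\eta+\sqrt2\le4/\eta$ in place of $S$.

Now repeat Appendix C with the same blocks, testing against the indicators of $[x_+-h',1]$ and $[-1,x_-+h']$ under $\hat\nu$. This gives both inequalities of Theorem 3.2, with larger constants, for all $D\ge2h'$.

The upper bounds in Appendices D and E use Theorem 3.2 only for $D\ge c/M\ge cn^{-2/3}$, which exceeds $2h'$ for large $n$. The only other property of the network that they use is (11). It holds with $L=\log n$, because $|f'|\le e^{2L}$. ∎
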